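# OPTIMAL IMPLICIT LEARNING FOR LINEAR-INVARIANT CLASSES OF BOOLEAN FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Testing by implicit learning gives polynomial-query testers for concisely represented functions of a few *variables*. For functions of $k$ unknown *parities*, the known general method recovers individual Fourier coefficients and makes $2^{O(k)}$ queries (Gopalan et al., SICOMP 2011).

We remove this exponential cost. Suppose that every member of a linear-invariant class applies one of $2^b$ known functions to $k$ parities. We estimate the distance to the class within $\epsilon$ using $O((k^2\log(1/\epsilon)+b)/\epsilon^2)$ non-adaptive queries. For constant $\epsilon$, the bound $\Theta(k^2+b)$ is optimal.

We also prove a structure theorem for functions of approximate spectral norm $M$. It implies that every linear-invariant class of such functions is tolerantly testable with $\widetilde O(M^2)$ queries for constant $\epsilon$, which is optimal up to logarithms. Further consequences are a $\Theta(t^2)$ bound for testing multiplicative complexity $t$, a characterization of linear isomorphism testing for every target function up to a square and a rescaling of $\epsilon$, and a conversion of learners with $O(n)$ queries into testers whose query complexity is independent of $n$.

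## 1 INTRODUCTION

A proper learning algorithm yields a property tester (Goldreich et al. (1998)), but the tester inherits the learner's dependence on the number of variables $n$. Diakonikolas et al. (2007) removed this dependence for classes that are close to juntas. Their tester learns the function without learning the names of its relevant variables. Chakraborty et al. (2011) and Bshouty (2019) sharpened the method, which now covers decision trees, DNFs, formulas and circuits.

A single parity gate can take a function far from every junta. Classes that allow parities are naturally *linear-invariant*: together with $f:\mathbb F_2^n\to\{-1,+1\}$, they contain $f\circ A$ for every invertible linear $A$. Examples include Fourier sparse functions, parity decision trees, and circuits in which XOR gates are free.

The paper *Implicit Sensing for Fourier Sparse Boolean Functions* (Anonymous) points out that the junta framework does not apply here. It develops implicit learning for one such class, and tests Fourier sparsity $s$ with $\widetilde O(s^4)$ queries. We ask for the corresponding general theory.

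**Definition 1.1.** A class $\mathcal P$ of Boolean functions on $\mathbb F_2^n$ is *$(k,b,\gamma)$-concise* if there is a family $\mathcal C$ of at most $2^b$ Boolean functions on $\mathbb F_2^k$ such that every member of $\mathcal P$ is $\gamma$-close to $g\circ A$, for some $g\in\mathcal C$ and some linear $A:\mathbb F_2^n\to\mathbb F_2^k$.

> **Problem Statement:** Let $\mathcal P$ be linear-invariant and concise. Given query access to an arbitrary Boolean function $f$, estimate the Hamming distance from $f$ to $\mathcal P$ with a number of queries that is polynomial in $k$ and $b$ and independent of $n$.

Such an estimator gives both ordinary and tolerant testers.

**Related Work.** Gopalan et al. (2011) tested classes of the form $\{g\circ A: g\in\mathcal C\}$ with $2^{O(k)}\mathrm{poly}(1/\epsilon)$ queries. They also proved that $\Omega(2^{k/2})$ queries are needed when $\mathcal C$ contains all functions. Chen (2026) gives quantum and tolerant testers for that case.

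At the other extreme, $\mathcal P$ is the orbit of one function, and the task is linear isomorphism testing. Wimmer & Yoshida (2013) gave a tester whose query complexity is polynomial in the spectral norm $M$ of the target. Datta et al. (2023) improved this to $\widetilde O(M^4)$ and proved an $\Omega(M^2)$ lower bound. For a function of $k$ parities, $M$ can be as large as $2^{k/2}$. Grigorescu et al. (2013) proved an $\Omega(n^2)$ lower bound for isomorphism to the inner product function.

Our algorithm restricts $f$ to a random subspace and learns the restriction. Haviv & Regev (2015) used this scheme to test whether a sparse function is Boolean. Hatami & Lovett (2013) showed that random restrictions preserve the distance to every testable affine-invariant property, with a dimension bound that comes from regularity lemmas. We show that for concise classes, dimension linear in $k$ is enough.

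**Our Contributions.** Our main theorem solves the problem for all concise classes.

**Theorem 1.2 (Upper bound).** *Let $\mathcal P$ be linear-invariant and $(k,b,\gamma)$-concise, with $k\ge1$. There is a non-adaptive algorithm that makes*
$$O\!\left(\frac{k^2\log(1/\epsilon)+b}{\epsilon^2}\right)$$
*queries to a Boolean function $f$ and, with probability at least $2/3$, outputs $\mathrm{dist}(f,\mathcal P)$ up to an additive error of $\gamma+\epsilon$.*

Our second theorem closes the gap between $M^2$ and $M^4$. It covers arbitrary subclasses, and needs only a bound on the *approximate* spectral norm.

**Theorem 1.3 (Spectral norm).** *Let $\mathcal P$ be any linear-invariant class of Boolean functions of approximate spectral norm at most $M$, where $M\ge2$. The distance to $\mathcal P$ can be estimated within $\epsilon$ using $O(M^2\epsilon^{-4}\log^4(M/\epsilon))$ non-adaptive queries.*

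An $s$-Fourier sparse Boolean function has spectral norm at most $\sqrt s$. Testing sparsity with $\widetilde O(s)$ queries for constant $\epsilon$ is therefore a special case.

Theorem 1.2 has three further consequences. The *multiplicative complexity* of a function is the least number of binary AND gates needed to compute it when XOR gates, NOT gates and constants are free.

**Corollary 1.4 (Circuits).** *The distance to multiplicative complexity at most $t$ can be estimated within $\epsilon$ using $O(t^2\log(1/\epsilon)/\epsilon^2)$ queries. Moreover, $O(t^2\log^3(t/\epsilon)/\epsilon^2)$ queries suffice for every linear-invariant class whose members are computed with $t$ AND/OR gates of unbounded fan-in and any number of XOR and NOT gates.*

The second statement covers, for example, unions of $t$ affine subspaces.

Next, let $\dim_\epsilon(g)$ be the least Fourier dimension of a Boolean function that is $\epsilon$-close to $g$. Let $Q_\epsilon(g)$ be the adaptive, two-sided query complexity of $\epsilon$-testing linear isomorphism to $g$.

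**Theorem 1.5 (Linear isomorphism).** *For every Boolean function $g$,*
$$\dim_\epsilon(g)-2\ \le\ Q_\epsilon(g)\ \le\ O\!\left((1+\dim_{\epsilon/3}(g))^2\,\frac{\log(1/\epsilon)}{\epsilon^2}\right).$$

**Theorem 1.6 (From learning to testing).** *Let $(\mathcal P_n)_{n\ge1}$ be closed under composition with all affine maps $\mathbb F_2^N\to\mathbb F_2^n$, and let $a\ge1$ and $b\ge0$ be integers. Suppose that each $\mathcal P_n$ can be learned to error $\gamma$ under the uniform distribution, with probability $2/3$, from $an+b$ membership queries. Then the distance to $\mathcal P_n$ can be estimated within $4\gamma+\epsilon$ using $O((a^2\log(1/\epsilon)+b)/\epsilon^2)$ non-adaptive queries.*

Finally, our bounds cannot be improved for constant $\epsilon$, apart from the logarithms in Theorem 1.3.

**Theorem 1.7 (Lower bound).** *Consider adaptive, two-sided testers with $\epsilon=1/8$. Let $t,M,k$ be sufficiently large, and let $n$ be sufficiently large in terms of them.*

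1. *Testing multiplicative complexity at most $t$ requires $\Omega(t^2)$ queries.*
2. *Some linear-invariant class of functions of spectral norm at most $M$ requires $\Omega(M^2)$ queries.*
3. *For every $0\le b\le2^k$, some linear-invariant $(k,b,0)$-concise class requires $\Omega(k^2+b)$ queries.*

Part 2 is due to Datta et al. (2023). We include a proof because Part 3 uses it. All our results concern query complexity. As in Diakonikolas et al. (2007), the algorithm searches exhaustively through its hypotheses, and we make no claim of time efficiency.

## 2 PRELIMINARIES

- Boolean functions take values in $\{-1,+1\}$. Classes are nonempty, logarithms are in base 2, and $0<\epsilon\le1/2$.
- We write $\mathrm{dist}(f,g)=\Pr_x[f(x)\ne g(x)]$ and $\langle f,g\rangle=\mathbb E_x f(x)g(x)$. For Boolean functions, $\langle f,g\rangle=1-2\,\mathrm{dist}(f,g)$. Two functions are $\epsilon$-close if their distance is at most $\epsilon$, and $\epsilon$-far otherwise.
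- We write $\chi_\alpha(x)=(-1)^{\alpha\cdot x}$ and $\widehat f(\alpha)=\langle f,\chi_\alpha\rangle$. For Boolean $f$, the numbers $\widehat f(\alpha)^2$ form a probability distribution.
- The *Fourier dimension* of $f$ is the dimension of the span of $\mathrm{supp}(\widehat f)$. It equals the least number of parities that determine $f$.
- The *spectral norm* of $f$ is $\|\widehat f\|_1=\sum_\alpha|\widehat f(\alpha)|$. The *approximate spectral norm* is the minimum of $\|\widehat h\|_1$ over real $h$ with $\|f-h\|_\infty\le1/3$.
- For linear maps $A$ and $B$, and real functions $f,g,h$,
$$\langle f,g\circ A\rangle=\sum_c\widehat g(c)\widehat f(A^Tc),\qquad \widehat{f\circ B}(\beta)=\sum_{\alpha:\,B^T\alpha=\beta}\widehat f(\alpha),\tag{1}$$
$$\sum_\alpha\widehat h(\alpha)^4=\mathbb E_{x,y,z}\,h(x)h(y)h(z)h(x+y+z).\tag{2}$$
- For $m\le n$, a uniformly random linear map $\mathbb F_2^m\to\mathbb F_2^n$ is injective with probability greater than $1/4$. A uniformly random linear map of rank $m$ sends a fixed nonzero vector to zero with probability at most $2^{-m}$.
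- A set of vectors is *$L$-wise independent* if no nonempty subset of size at most $L$ sums to zero.
- Bernstein's inequality: a real polynomial $p$ of degree at most $d$ satisfies $|p'(0)|\le 2d\max_{|u|\le1/2}|p(u)|$.

## 3 UPPER BOUND FOR TESTING CONCISE CLASSES

### 3.1 PROOF OUTLINE OF THEOREM 1.2

Earlier implicit learners build a sampler that evaluates the hidden parities at random points. They locate these parities through large Fourier coefficients. However, all coefficients of a function of $k$ parities can be as small as $2^{-k/2}$.

We never evaluate the hidden parities. We restrict $f$ to a random subspace of dimension $m=O(k\log(1/\epsilon))$. Only $2^{O(km+b)}$ hypotheses remain on this subspace, so a few random examples identify a nearly best one.

The difficulty is that the restriction might fit a hypothesis much better than $f$ does. Restriction projects the frequencies of $f$ into $\mathbb F_2^m$, and this creates new linear dependencies among them. There can be $2^{\Theta(k)}$ significant frequencies, so excluding every new dependency of length at most $k+1$ would take dimension $\Omega(k^2)$.

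We allow such dependencies and show that they involve little Fourier weight. Every $k$-dimensional subspace of projected frequencies has a linear lift that captures almost all the weight above it.

### 3.2 PROOF OF THEOREM 1.2

For $f$ on $\mathbb F_2^n$ and $g$ on $\mathbb F_2^k$ with $k\le n$, define
$$\mathrm{corr}(f,g)=\max\{\langle f,g\circ A\rangle:\ A:\mathbb F_2^n\to\mathbb F_2^k\text{ linear and surjective}\}.$$

**Lemma 3.1 (Restriction).** *There is an integer $m=m(k,\epsilon)=O(k\log(1/\epsilon))$, larger than $k$, with the following property. Let $n\ge m$, let $f$ be a Boolean function on $\mathbb F_2^n$, and let $B:\mathbb F_2^m\to\mathbb F_2^n$ be a uniformly random injective linear map. With probability at least $0.9$, simultaneously for all Boolean $g$ on $\mathbb F_2^k$,*
$$|\mathrm{corr}(f\circ B,g)-\mathrm{corr}(f,g)|\le\epsilon .$$

We prove the lemma in Section 3.3, after deducing the theorem.

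*Proof of Theorem 1.2.* We first normalize the family $\mathcal C$ from Definition 1.1. Let $k'=\min(k,n)$. Every linear $A:\mathbb F_2^n\to\mathbb F_2^k$ factors as $A_1A_2$, where $A_2:\mathbb F_2^n\to\mathbb F_2^{k'}$ is surjective. Replace $k$ by $k'$ and $\mathcal C$ by the family of all functions $g\circ A_1$. Now only surjective maps are needed, and $|\mathcal C|\le2^{b+k^2}$.

Next, delete each $g$ for which no $g\circ A$ with $A$ surjective is $\gamma$-close to a member of $\mathcal P$. Put
$$\mathcal P'=\{g\circ A: g\in\mathcal C,\ A\text{ surjective}\}.$$
Every member of $\mathcal P$ is $\gamma$-close to $\mathcal P'$. The converse also holds, because $\mathrm{GL}_n(\mathbb F_2)$ acts transitively on the surjections and preserves $\mathcal P$. Hence $|\mathrm{dist}(f,\mathcal P)-\mathrm{dist}(f,\mathcal P')|\le\gamma$.

---

**Algorithm 1: RestrictAndFit**

**Input:** The normalized family $\mathcal C$, the accuracy $\epsilon$, and query access to $f$.
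**Output:** An estimate of $\mathrm{dist}(f,\mathcal P)$.
**Parameters:** $m=\min(n,m(k,\epsilon))$ and $q=\lceil 10(km+\log|\mathcal C|)/\epsilon^2\rceil$.

1. Choose a uniformly random injective linear map $B:\mathbb F_2^m\to\mathbb F_2^n$.
2. Choose $z_1,\dots,z_q\in\mathbb F_2^m$ independently and uniformly, and query each $f(Bz_i)$.
3. For each $g\in\mathcal C$ and each surjective linear $A':\mathbb F_2^m\to\mathbb F_2^k$, compute the fraction of indices $i$ with $f(Bz_i)\ne g(A'z_i)$.
4. Output the smallest of these fractions.

---

With probability at least $0.9$, the minimum of $\mathrm{dist}(f\circ B,g\circ A')$ over the hypotheses in Step 3 is within $\epsilon/2$ of $\mathrm{dist}(f,\mathcal P')$. This follows from Lemma 3.1 when $m<n$, and the two numbers are equal when $m=n$.

There are at most $2^{km}|\mathcal C|$ hypotheses. By Hoeffding's inequality, every fraction in Step 3 is within $\epsilon/2$ of its expectation given $B$, except with probability at most $2^{km+1}|\mathcal C|e^{-q\epsilon^2/2}<0.1$. The output is thus within $\gamma+\epsilon$ of $\mathrm{dist}(f,\mathcal P)$ with probability at least $0.8$, and $q$ has the claimed size. □

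### 3.3 PROOF OF LEMMA 3.1

Let $\pi:\mathbb F_2^n\to\mathbb F_2^m$ be a linear surjection. A *section* over a subspace $H\subseteq\mathbb F_2^m$ is a linear map $\sigma:H\to\mathbb F_2^n$ with $\pi\sigma\beta=\beta$ for all $\beta\in H$.

**Lemma 3.2 (Lifting).** *Let $\mu$ be any probability distribution on $\mathbb F_2^n$, let $0<\delta<1$, and let $\pi$ be a uniformly random linear surjection onto $\mathbb F_2^m$. Except with probability at most $(2/\delta)^{k+1}2^{-m}$, every subspace $H\subseteq\mathbb F_2^m$ of dimension at most $k$ has a section $\sigma$ with*
$$\mu\big(\pi^{-1}(H)\setminus\sigma(H)\big)\le\delta .$$

*Proof.* Draw $\alpha_1,\dots,\alpha_{k+1}$ independently from $\mu$, and let $U_i$ be the span of the first $i$ of them. For fixed $\pi$, let $P(\pi)$ be the probability that $\pi$ is not injective on $U_{k+1}$. This subspace has at most $2^{k+1}$ elements, so
$$\mathbb E_\pi P(\pi)\le2^{k+1-m}.$$

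Suppose that the conclusion fails for $\pi$ and some $H$, and put $W=\pi^{-1}(H)$. Every subspace $U\subseteq W$ on which $\pi$ is injective lies in the image of a section over $H$. Hence $\mu(W\setminus U)>\delta$ for every such $U$.

Call draw $i$ *successful* if $\pi$ is not injective on $U_{i-1}$, or if $\alpha_i\in W\setminus U_{i-1}$. If all earlier draws were successful and $\pi$ is injective on $U_{i-1}$, then $U_{i-1}\subseteq W$. So, given earlier successes, each draw is successful with probability at least $\delta$.

If all $k+1$ draws are successful, then $\pi$ is not injective on $U_{k+1}$. Otherwise it would embed a $(k+1)$-dimensional subspace of $W$ into $H$. Therefore $P(\pi)\ge\delta^{k+1}$, and Markov's inequality completes the proof. □

We now fix the parameters
$$\eta=\epsilon/5,\qquad \theta=\eta^22^{-k/2}/20 .$$
Let $m$ be the least integer with $2^m\ge\max\{112\,\theta^{-6},\ 100(2/\eta^2)^{k+1}\}$. Then $m=O(k\log(1/\epsilon))$. Write $F=f\circ B$, $\pi=B^T$ and $\mu(\alpha)=\widehat f(\alpha)^2$. The map $\pi$ is a uniformly random linear surjection.

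**Lemma 3.3.** *With probability at least $0.9$, every subspace $H\subseteq\mathbb F_2^m$ of dimension at most $k$ has a section $\sigma$ with*
$$\mu\big(\pi^{-1}(H)\setminus\sigma(H)\big)\le\eta^2,\tag{3}$$
$$\Big(\sum_{\beta\in H}\big(\widehat F(\beta)-\widehat f(\sigma\beta)\big)^2\Big)^{1/2}\le3\eta.\tag{4}$$

*Proof.* Let $S=\{\alpha:|\widehat f(\alpha)|\ge\theta\}$ and $h=f-\sum_{\alpha\in S}\widehat f(\alpha)\chi_\alpha$. Parseval's identity gives
$$|S|\le\theta^{-2},\qquad \|h\|_\infty\le1+1/\theta\le2/\theta,\qquad \sum_\alpha\widehat h(\alpha)^4\le\theta^2.$$
Consider three events.

- *The conclusion of Lemma 3.2 holds with $\delta=\eta^2$.* This fails with probability at most $0.01$.
- *The map $\pi$ is injective on $S$.* This fails with probability at most $\theta^{-4}2^{-m}\le0.01$.
- *We have $\sum_\beta\widehat{h\circ B}(\beta)^4\le400\,\theta^2$.* This fails with probability at most $0.02$.

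To justify the last bound, first let $B$ be uniform among all linear maps and apply (2) to $h\circ B$. Linearly independent $x,y,z$ have independent uniform images, and a random triple is dependent with probability at most $7\cdot2^{-m}$. The expected sum is thus at most $\theta^2+7\cdot2^{-m}(2/\theta)^4\le2\theta^2$. Conditioned on injectivity, it is at most $8\theta^2$. Markov's inequality now gives the bound.

Assume that all three events hold. Given $H$, choose $\sigma$ satisfying (3). By (1),
$$\widehat F(\beta)-\widehat f(\sigma\beta)=\widehat{h\circ B}(\beta)-\widehat h(\sigma\beta)+\sum_{\substack{\alpha\in S,\ \pi\alpha=\beta\\ \alpha\ne\sigma\beta}}\widehat f(\alpha).$$
We bound the sum of squares over $\beta\in H$ of each term on the right.

For the first term, Cauchy–Schwarz gives at most $2^{k/2}\cdot20\theta=\eta^2$. The second term gives at most $2^k\theta^2\le\eta^2$. The third term has at most one summand for each $\beta$, so it gives at most $\eta^2$ by (3). The triangle inequality yields (4). □

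Fix $B$ for which the conclusion of Lemma 3.3 holds, and let $g$ be any Boolean function on $\mathbb F_2^k$. By (1), $\mathrm{corr}(f,g)$ is the maximum of $\sum_c\widehat g(c)\widehat f(Lc)$ over injective linear maps $L:\mathbb F_2^k\to\mathbb F_2^n$. The same description holds for $F$. The next two lemmas complete the proof of Lemma 3.1.

**Lemma 3.4 (Completeness).** $\mathrm{corr}(F,g)\ge\mathrm{corr}(f,g)-5\eta$.

*Proof.* Let $L$ attain $\mathrm{corr}(f,g)$, and take the section $\sigma$ over $H=\mathrm{Im}(\pi L)$ given by Lemma 3.3. Define the subspace
$$Z=\{c\in\mathbb F_2^k: Lc=\sigma\pi Lc\}.$$
The map $\pi L$ is injective on $Z$. For $c\notin Z$, the vector $Lc$ lies in $\pi^{-1}(H)\setminus\sigma(H)$. By (3),
$$\sum_{c\notin Z}\widehat f(Lc)^2\le\eta^2.$$

Extend the restriction of $\pi L$ to $Z$ to a uniformly random injective linear map $E:\mathbb F_2^k\to\mathbb F_2^m$. For $c\notin Z$, the vector $Ec$ is uniform outside $\pi L(Z)$, so $\mathbb E\,\widehat F(Ec)^2\le2^{1-m}$. Some extension therefore satisfies
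$$\sum_{c\notin Z}\widehat F(Ec)^2\le2^{k+1-m}\le\eta^2.$$

For $c\in Z$ we have $Lc=\sigma Ec$, so (4) applies to these coordinates. Altogether, the vectors $(\widehat F(Ec))_c$ and $(\widehat f(Lc))_c$ are within Euclidean distance $5\eta$. Taking inner products with the unit vector $\widehat g$ proves the lemma. □

**Lemma 3.5 (Soundness).** $\mathrm{corr}(f,g)\ge\mathrm{corr}(F,g)-3\eta$.

*Proof.* Let the injective map $E$ attain $\mathrm{corr}(F,g)$, and take the section $\sigma$ over $\mathrm{Im}(E)$ given by Lemma 3.3. Then $L=\sigma E$ is injective. By (4) and Cauchy–Schwarz,
$$\sum_c\widehat g(c)\widehat f(Lc)\ge\sum_c\widehat g(c)\widehat F(Ec)-3\eta .\qquad\square$$

## 4 UPPER BOUND FOR FUNCTIONS OF SMALL SPECTRAL NORM

### 4.1 PROOF OUTLINE OF THEOREM 1.3

The sampling argument of Bruck & Smolensky (1992) approximates a function of spectral norm $M$ by a function of about $M^2$ parities. With Theorem 1.2, this gives only $M^4$ queries. To reach $\widetilde O(M^2)$ we need both $k=\widetilde O(M)$ and $b=\widetilde O(M^2)$.

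The bound on $k$ follows from a theorem of Sanders (2007). For a function bounded by 1, the frequencies with coefficient at least $\tau$ span a space of dimension $O(\tau^{-1}\log M)$. This plays the role that the bound of Sanyal (2019) plays for sparse functions.

That theorem does not give the required bound on $b$, since listing $M^2$ vectors in dimension $M$ takes $M^3$ bits. We extend it to sets with limited independence. For constant error, an $L$-wise independent set of large frequencies then has only $\widetilde O(M^2/L)$ elements. Thus few frequencies need long descriptions, and the total description length is $\widetilde O(M^2)$.

### 4.2 PROOF OF THEOREM 1.3

Throughout this section, $d=\lceil\log M\rceil$.

**Lemma 4.1.** *Let $h:\mathbb F_2^n\to[-1,1]$ satisfy $\|\widehat h\|_1\le M$. Let $T_1,\dots,T_J\subseteq\mathbb F_2^n$ be disjoint sets whose union is $4J$-wise independent. Then*
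$$\sum_{j=1}^J\Big(\sum_{\alpha\in T_j}\widehat h(\alpha)^2\Big)^{1/2}\le3d .$$

Taking the sets to be singletons recovers Sanders' bound. We prove the lemma in Section 4.3, and first use it to obtain the structure theorem.

**Lemma 4.2 (Structure).** *Let $0<\gamma\le1/2$ and $K=12Md/\gamma$. The class of Boolean functions of approximate spectral norm at most $M$ is $(\lfloor K\rfloor,\,O(K^2\log^2K),\,\gamma)$-concise.*

*Proof.* Let $f$ be such a function, and let $h$ be $3/4$ times its approximator. Then $1/2\le f(x)h(x)\le1$ for all $x$, and $\|\widehat h\|_1\le M$.

Put $\tau=\gamma/(4M)$, so that $K=3d/\tau$. Obtain $h'$ by rounding each Fourier coefficient of $h$ toward zero to a multiple of $\tau$. Then
$$\mathbb E(h-h')^2\le\sum_\alpha\min(\tau,|\widehat h(\alpha)|)^2\le\tau M=\gamma/4 .$$
Set $\mathrm{sign}(0)=1$. Wherever $\mathrm{sign}(h')\ne f$ we have $|h-h'|\ge1/2$, so $\mathrm{sign}(h')$ is $\gamma$-close to $f$. The support of $\widehat{h'}$ is $S=\{\alpha:|\widehat h(\alpha)|\ge\tau\}$, and $|S|\le\tau^{-2}\le K^2$.

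Lemma 4.1 gives two facts about $S$.

**(a)** *The span of $S$ has dimension at most $K$.* Apply the lemma to the singletons of a linearly independent subset of $S$.

**(b)** *For an integer $1\le J\le K$, every $4J$-wise independent set $T\subseteq S$ has $|T|\le2K^2/J$.* This is clear if $|T|<J$. Otherwise, split $T$ into $J$ parts of size at least $|T|/(2J)$. The lemma gives $J\tau\sqrt{|T|/(2J)}\le3d$, which is the stated bound.

Let $\ell=\lfloor\log K\rfloor$ and $S_{-1}=S$. For $i=0,\dots,\ell$, let $S_i$ be a maximal $2^{i+2}$-wise independent subset of $S_{i-1}$. By (b) and the bound on $|S|$,
$$|S_{i-1}|\le4K^2/2^i\qquad(0\le i\le\ell).$$
By maximality, every element of $S_{i-1}$ is a sum of at most $2^{i+2}$ elements of $S_i$.

By (a), a minimal dependent subset of $S$ has at most $K+1\le2^{\ell+2}$ elements. Hence $S_\ell$ is linearly independent, and it is a basis of the span of $S$.

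Order each set $S_i$ and record its size. For each $i$, record how every element of $S_{i-1}$ is written as a sum, by listing indices into $S_i$. Level $i$ takes
$$|S_{i-1}|\cdot2^{i+2}\cdot O(\log K)=O(K^2\log K)$$
bits. Also record the rounded coefficients, using $O(K^2\log K)$ more bits. The whole record has $O(K^2\log^2K)$ bits. It determines the coordinates in the basis $S_\ell$, and the coefficient, of every element of $S$.

Let $A$ be the matrix whose rows are the elements of $S_\ell$, padded with zero rows to $\lfloor K\rfloor$ rows. Then $\mathrm{sign}(h')=g\circ A$ for a Boolean function $g$ that depends only on the record. □

*Proof of Theorem 1.3.* Every subclass of a concise class is concise with the same parameters. Apply Lemma 4.2 with $\gamma=\epsilon/2$, and then Theorem 1.2 with accuracy $\epsilon/2$. The number of queries is $O(K^2\log^2K/\epsilon^2)$, where $K=O(M\log M/\epsilon)$. □

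### 4.3 PROOF OF LEMMA 4.1

Like Sanders' proof, ours tests $h$ against a Riesz product. We use one factor for each set $T_j$, with a quadratic correction that keeps the factor nonnegative.

Let $\rho_j=(\sum_{\alpha\in T_j}\widehat h(\alpha)^2)^{1/2}$, and discard the sets with $\rho_j=0$. For $\alpha\in T_j$, put $y_\alpha=\widehat h(\alpha)/\rho_j$. Define
$$Y_j=\sum_{\alpha\in T_j}y_\alpha\chi_\alpha,\qquad R_u=\prod_j\big(1+uY_j+u^2(Y_j^2-1)\big).$$
Each factor equals $(uY_j+\tfrac12)^2+\tfrac34-u^2$. Hence $R_u\ge0$ for $|u|\le1/2$.

Since $\sum_{\alpha\in T_j}y_\alpha^2=1$, we have $Y_j^2-1=\sum 2y_\alpha y_{\alpha'}\chi_{\alpha+\alpha'}$, summed over unordered pairs of distinct elements of $T_j$. Moreover, $|y_\alpha|\le1$ and $|2y_\alpha y_{\alpha'}|\le1$. Expanding the product gives
$$R_u=\sum_I u^{|I|}w_I\,\chi_{\Sigma I},\qquad |w_I|\le1,\quad w_\emptyset=1 .$$
Here $I$ ranges over subsets of $\bigcup_jT_j$ with at most two elements in each $T_j$, and $\Sigma I$ is the sum of the elements of $I$.

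The symmetric difference of two such subsets has at most $4J$ elements. By the independence assumption, the sums $\Sigma I$ are all distinct. In particular, $\mathbb E R_u=1$.

The polynomial
$$p(u)=\langle h,R_u\rangle=\sum_Iu^{|I|}w_I\,\widehat h(\Sigma I)$$
therefore has three properties:

- $|p(u)|\le1$ for $|u|\le1/2$;
- the absolute values of its coefficients sum to at most $M$;
- $p'(0)=\sum_j\rho_j$.

Deleting the terms of degree greater than $d$ changes $p$ by at most $M2^{-d-1}\le1/2$ on $[-1/2,1/2]$, and leaves $p'(0)$ unchanged. Bernstein's inequality gives $p'(0)\le2d\cdot\frac32=3d$. □

## 5 CIRCUITS, ISOMORPHISM AND LEARNING

### 5.1 PROOF OF COROLLARY 1.4

Consider a circuit with $t$ binary AND gates. Each of the $2t$ inputs to these gates, and also the output of the circuit, is a linear form in $x$ plus an affine form in the outputs of earlier AND gates. The circuit thus computes $g\circ A$, where $A$ has $2t+1$ rows and $g$ is specified by $(2t+1)(t+1)$ bits. The class is linear-invariant and $(2t+1,O(t^2),0)$-concise, so Theorem 1.2 applies.

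For unbounded fan-in we use the approximation of Razborov (1987). Using negations, write every AND gate as an OR gate. Replace each OR by the OR of $\lceil\log(2t/\epsilon)\rceil$ independent random XORs of its inputs. On any fixed input, the new circuit errs with probability at most $\epsilon/2$.

Some choice of the XORs therefore gives an $(\epsilon/2)$-close function of multiplicative complexity $t'=O(t\log(t/\epsilon))$. The class is $(2t'+1,O(t'^2),\epsilon/2)$-concise. Apply Theorem 1.2 with accuracy $\epsilon/2$. □

### 5.2 PROOF OF THEOREM 1.5

The orbit of $g$ is $(1+\dim_{\epsilon/3}(g),0,\epsilon/3)$-concise. Theorem 1.2 with accuracy $\epsilon/7$ estimates the distance to it with error less than $\epsilon/2$. This proves the upper bound.

For the lower bound, let $r=\dim_\epsilon(g)-1$, and suppose that a tester makes $q\le r-2$ queries. Run it on $g\circ A$, where the $n\times n$ matrix $A$ is either uniformly random among invertible matrices or uniformly random among matrices of rank $r$. In the second case, $g\circ A$ has Fourier dimension at most $r$, so it is $\epsilon$-far from the orbit of $g$.

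Strengthen the oracle so that it returns $Ax$ on query $x$. We may then assume that the queries are linearly independent. Fix independent vectors $x_1,\dots,x_q$. A random matrix of rank $r$ is injective on their span with probability at least $1-2^{q-r}\ge3/4$. Given this event, their images form a uniformly random independent tuple, as they do for an invertible matrix.

So, for every setting of the tester's coins, each transcript is at least $3/4$ times as likely in the second case as in the first. The tester then accepts a far input with average probability at least $\frac34\cdot\frac23>\frac13$, a contradiction. □

### 5.3 PROOF OF THEOREM 1.6

By Theorem 1.2, it suffices to show that $\mathcal P_n$ is $(a,a^2+b+1,4\gamma)$-concise.

For any distribution on targets in $\mathcal P_N$, we can fix the learner's coins so that it succeeds with probability at least $2/3$. It then has at most $2^{aN+b}$ possible outputs.

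Apply this to the uniform distribution on a maximal set of pairwise $2\gamma$-far members of $\mathcal P_N$. Each output is correct for at most one of them. Hence $\mathcal P_N$ has a $2\gamma$-cover of size at most $2^{aN+b+1}$. This settles the case $n\le a$. For $n>a$, let $\mathcal C$ be such a cover of $\mathcal P_a$.

Fix $g\in\mathcal P_n$, and let $A,A':\mathbb F_2^N\to\mathbb F_2^n$ be independent uniformly random surjections. Fix the learner's coins for the distribution of $g\circ A$. By Cauchy–Schwarz, with probability at least $\frac49\,2^{-aN-b}$ the learner succeeds on both $g\circ A$ and $g\circ A'$ with the same output. These two functions are then $2\gamma$-close.

The row spaces of $A$ and $A'$ share $a+1$ independent vectors with probability at most $2^{(2n-N)(a+1)}$, by a union bound over tuples from the first row space. For large $N$, this is smaller than the previous probability. So there exist $A,A'$ such that $\mathrm{dist}(g\circ A,g\circ A')\le2\gamma$ and the row spaces meet in dimension $j\le a$.

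Extend a basis of the intersection to a basis of each row space. For uniform $x$, this lets us write
$$Ax=\Phi(u,v),\qquad A'x=\Phi'(u,w),$$
where $\Phi,\Phi'$ are invertible linear maps and $u\in\mathbb F_2^j$, $v,w\in\mathbb F_2^{n-j}$ are independent and uniform. By averaging, some fixed $w$ satisfies
$$\Pr_{u,v}\big[g(\Phi(u,v))\ne g(\Phi'(u,w))\big]\le2\gamma.$$

Define $h(z_1,\dots,z_a)=g(\Phi'(z_1,\dots,z_j,w))$. By closure under affine maps, $h\in\mathcal P_a$. Also, $g$ is $2\gamma$-close to $h\circ L$, where the surjection $L$ consists of the first $a$ coordinates of $\Phi^{-1}$. Replacing $h$ by a nearest member of $\mathcal C$ adds at most $2\gamma$ to the distance. □

## 6 LOWER BOUND FOR TESTING CONCISE CLASSES

We use the communication method of Blais et al. (2012). Reductions from matrix rank appear in Grigorescu et al. (2013), Datta et al. (2023) and Anonymous.

**Theorem 6.1 (Sherstov & Storozhenko (2024)).** *Let $r$ be a multiple of 4, and let Alice and Bob hold $X,Y\in\mathbb F_2^{r\times r}$. Every public-coin protocol that distinguishes $\mathrm{rank}(X+Y)=r$ from $\mathrm{rank}(X+Y)=r/4$ with error at most $1/3$ communicates $\Omega(r^2)$ bits.*

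Suppose that a family of Boolean functions $f_C$ satisfies $f_{X+Y}=f_Xf_Y$. The players can then answer a query to $f_{X+Y}$ with two bits of communication. So distinguishing the two ranks of $C$ from queries to $f_C$ takes $\Omega(r^2)$ queries.

### 6.1 PROOF OF THEOREM 1.7

We pad all functions with dummy variables to reach dimension $n$.

**Part 1.** Let $r=4t$ and $f_C(x,y)=(-1)^{x^TCy}$. If $C$ has rank $t$, then $f_C$ has multiplicative complexity at most $t$.

If $C$ is invertible, all Fourier coefficients of $f_C$ have magnitude at most $2^{-4t}$. A function of multiplicative complexity at most $t$ has Fourier dimension at most $2t+1$, and so has spectral norm at most $2^{t+1/2}$. Its inner product with $f_C$ is less than $1/2$. Thus $f_C$ is $1/4$-far from the class, and testing requires $\Omega(t^2)$ queries.

**Part 2.** Let $r\ge16$ be a power of two, and identify $\mathbb F_2^{\log r}$ with $\{1,\dots,r\}$. For $x\in\mathbb F_2^r$ and $y\in\mathbb F_2^{\log r}$, define
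$$f_C(x,y)=(-1)^{(Cx)_y}.$$
These are the Maiorana–McFarland functions used by Anonymous. We argue through their Fourier dimension, since low rank need not reduce their sparsity.

Let $g$ be the function given by the identity matrix, and let $\mathcal P$ be its orbit. The nonzero Fourier coefficients of $g$ lie at the $r^2$ points $(e_i,v)$, and each has magnitude $1/r$. So $g$ has spectral norm $r$.

A subspace of dimension $j$ contains points $(e_i,v)$ for at most $j$ values of $i$. It therefore carries Fourier weight at most $j/r$. Hence a Boolean function of Fourier dimension $j$ has inner product at most $\sqrt{j/r}$ with every member of $\mathcal P$.

If $C$ is invertible, then $f_C\in\mathcal P$. If $C$ has rank $r/4$, then $f_C$ has Fourier dimension at most $r/4+\log r\le r/2$. Its distance from $\mathcal P$ is at least $(1-2^{-1/2})/2>1/8$. Testing $\mathcal P$ thus requires $\Omega(r^2)$ queries. Choose $r$ with $M/2<r\le M$.

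**Part 3.** The class in Part 2 is $(r+\log r,0,0)$-concise, which gives the bound $\Omega(k^2)$. It remains to prove the bound $\Omega(b)$. We may assume that $b$ is an integer with $k^2\le b\le2^k/20$.

Let $q=\lfloor b/2\rfloor$, and let $\mathcal C$ be a list of $2^b$ independent uniformly random Boolean functions on $\mathbb F_2^k$. Fix $q$ distinct points and a sign pattern on them. By the Chernoff bound, at least $0.9\cdot2^{b-q}$ members of the list have this pattern, except with probability at most $\exp(-2^{b-q}/200)$. There are at most $2^{(k+1)q}$ choices of points and pattern. For large $k$, we can therefore fix $\mathcal C$ so that this holds for all of them.

Let $\mathcal P=\{g\circ A:g\in\mathcal C,\ A\text{ linear}\}$, and consider inputs $f(x)=h(x_1,\dots,x_k)$. If $h\in\mathcal C$, then $f\in\mathcal P$.

If $f$ is $1/4$-close to $\mathcal P$, then fixing the other variables shows that $h$ is $1/4$-close to $g\circ T$, for some $g\in\mathcal C$ and some affine $T:\mathbb F_2^k\to\mathbb F_2^k$. For uniformly random $h$, this has probability at most $2^{b+k^2+k}e^{-2^k/8}=o(1)$. A tester must therefore reject a uniformly random $h$ with probability at least $2/3-o(1)$.

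Each transcript of at most $q$ queries is at least $0.9$ times as likely for a random member of $\mathcal C$ as for a uniformly random $h$. So a $q$-query tester rejects a random member of $\mathcal C$ with probability at least $0.6-o(1)>1/3$, a contradiction. □

## REFERENCES

Anonymous. Implicit sensing for Fourier sparse Boolean functions. Manuscript under double-blind review.

Eric Blais, Joshua Brody, and Kevin Matulef. Property testing lower bounds via communication complexity. *Computational Complexity*, 21(2), 2012.

Jehoshua Bruck and Roman Smolensky. Polynomial threshold functions, AC⁰ functions, and spectral norms. *SIAM Journal on Computing*, 21(1), 1992.

Nader H. Bshouty. Almost optimal testers for concise representations. arXiv:1904.09958, 2019.

Sourav Chakraborty, David García-Soriano, and Arie Matsliah. Efficient sample extractors for juntas with applications. In *ICALP*, 2011.

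Kenny Chen. Exponential quantum advantage in testing Fourier dimensionality. arXiv:2609.25816, 2026.

Swarnalipa Datta, Arijit Ghosh, Chandrima Kayal, Manaswi Paraashar, and Manmatha Roy. Spectral norm, economical sieve, and linear invariance testing of Boolean functions. arXiv:2308.02662, 2023 (revised version).

Ilias Diakonikolas, Homin Lee, Kevin Matulef, Krzysztof Onak, Ronitt Rubinfeld, Rocco Servedio, and Andrew Wan. Testing for concise representations. In *FOCS*, 2007.

Oded Goldreich, Shafi Goldwasser, and Dana Ron. Property testing and its connection to learning and approximation. *Journal of the ACM*, 45(4), 1998.

Parikshit Gopalan, Ryan O'Donnell, Rocco Servedio, Amir Shpilka, and Karl Wimmer. Testing Fourier dimensionality and sparsity. *SIAM Journal on Computing*, 40(4), 2011.

Elena Grigorescu, Karl Wimmer, and Ning Xie. Tight lower bounds for testing linear isomorphism. In *APPROX-RANDOM*, 2013.

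Hamed Hatami and Shachar Lovett. Estimating the distance from testable affine-invariant properties. In *FOCS*, 2013.

Ishay Haviv and Oded Regev. The list-decoding size of Fourier-sparse Boolean functions. In *CCC*, 2015.

Alexander Razborov. Lower bounds on the size of bounded depth circuits over a complete basis with logical addition. *Mathematical Notes*, 41(4), 1987.

Tom Sanders. The Littlewood–Gowers problem. *Journal d'Analyse Mathématique*, 101, 2007.

Swagato Sanyal. Fourier sparsity and dimension. *Theory of Computing*, 15(11), 2019.

Alexander Sherstov and Andrey Storozhenko. The communication complexity of approximating matrix rank. In *FOCS*, 2024.

Karl Wimmer and Yuichi Yoshida. Testing linear-invariant function isomorphism. In *ICALP*, 2013.
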